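# The Number of Quadratic Subproblems in Regularized Linear Prediction: A Fourth Root for Smooth Loss and a Fifth Root for Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast solver for quadratic loss extends to other convex losses through a sequence of quadratic subproblems. The reduction of Zhou and Yuan (2020) uses $O((L/\sigma)\log(1/\epsilon))$ subproblems for an $L$-smooth, $\sigma$-strongly convex scalar loss. We determine how far any deterministic reduction can improve on this count when the subproblems may have arbitrary, adaptively chosen sample weights. For bounded features, regularization $\mu$ and any $L$-smooth convex loss, we show that $\widetilde\Theta(\kappa^{1/4})$ subproblems are necessary and sufficient in the worst case, where $\kappa=L/\mu$. For $G$-Lipschitz convex loss the answer is $\Theta((G^2/\mu\epsilon)^{1/5})$, with no logarithmic gap. Neither bound depends on the data size, the dimension or $\sigma$. The best earlier exponent we know is $1/3$ in both cases. At the statistical scale $\mu=\epsilon=1/\sqrt n$, the optimal counts are $\widetilde\Theta(n^{0.125})$ and $\Theta(n^{0.2})$.

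**Table 1.** Number of weighted ridge solves needed for error $\epsilon$ on problem (1), up to logarithmic factors. Here $\chi=G^2/(\mu\epsilon)$. Earlier results are specialized to our setting, with Lipschitz losses handled by smoothing.

| Method | Smooth | Lipschitz | $\mu=\epsilon=1/\sqrt n$ (smooth, Lipschitz) |
|---|---|---|---|
| Zhou and Yuan (2020) | $L/\sigma$ | not covered | depends on $\sigma$ |
| Interior point (Nesterov and Nemirovski, 1994) | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2},\ n^{1/2}$ |
| Accelerated gradient (Nesterov, 2004; 2005) | $\kappa^{1/2}$ | $\chi^{1/2}$ | $n^{1/4},\ n^{1/2}$ |
| Ball acceleration, logistic and hinge loss (Carmon et al., 2020) | $\kappa^{1/3}$ | $\chi^{1/3}$ | $n^{1/6},\ n^{1/3}$ |
| Sample reuse, randomized (Jin et al., 2025) | $\kappa^{1/3}$ | $\chi^{1/3}$ | $n^{1/6},\ n^{1/3}$ |
| **Our algorithm (Theorems 1 and 2)** | $\kappa^{1/4}$ | $\chi^{1/5}$ | $n^{1/8},\ n^{1/5}$ |
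| **Our deterministic lower bound (Theorem 3)** | $\kappa^{1/4}$ | $\chi^{1/5}$ | $n^{1/8},\ n^{1/5}$ |

## 1. Introduction

This paper concerns empirical risk minimization (ERM) for a linear predictor with a ridge penalty:

$$
\min_{\theta\in\mathbb R^d}\ F(\theta):=\frac1n\sum_{i=1}^n \ell_i(x_i^\top\theta)+\frac\mu2\|\theta\|^2,\qquad \|x_i\|\le 1. \tag{1}
$$

Each $\ell_i:\mathbb R\to\mathbb R$ is convex and incorporates the label of sample $i$. Logistic regression, robust regression and support vector machines all have this form. We write $X$ for the matrix with rows $x_i^\top$, $\theta^*$ for the minimizer, $F^*=F(\theta^*)$, and $\operatorname{avg}$ for the average over $i$.

**Motivation.** Zhou and Yuan (2020) develop their method HSDMPG for quadratic loss. They reach generic loss through an outer loop that repeatedly minimizes a quadratic upper bound on $F$, and they close by proposing acceleration as a route to better guarantees.

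The length of their outer loop is proportional to $L/\sigma$. This ratio is infinite for the squared hinge and Huber losses. For the logistic loss it grows exponentially with the range of the predictions. One could shorten the loop with momentum, or change the sample weights from one subproblem to the next, as Newton and interior-point methods do. We ask how many subproblems remain necessary when all such choices are allowed.

**Overview of our contribution.** We charge one unit for each exactly solved weighted ridge regression and find the worst-case cost of (1).

- For smooth loss, $O(\kappa^{1/4}\log(2\kappa\Delta_0/\epsilon))$ solves suffice, where $\Delta_0=F(0)-F^*$. The loss needs no strong convexity and no third derivative.
- For Lipschitz loss, $O(\chi^{1/5})$ solves suffice. This is better than the $\widetilde O(\chi^{1/4})$ obtained by smoothing the loss and applying the first result.
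- Both exponents are optimal for deterministic algorithms. A single construction proves this for the squared hinge and hinge losses.

These results count subproblems. They do not claim a smaller total number of stochastic gradient evaluations.

## 2. Related Work

**Reductions to quadratic problems.** Agarwal et al. (2020) and Chen et al. (2026) also carry least-squares guarantees over to generic loss at a cost polynomial in $L/\sigma$. Interior-point methods avoid this ratio but use $\widetilde O(\sqrt n)$ solves, or $\widetilde O(\sqrt d)$ randomized solves for linear programs (Lee and Sidford, 2019).

Among bounds free of $n$ and $d$, the closest to ours have exponent $1/3$. Carmon et al. (2020) minimize the logistic risk with $\widetilde O(\|\theta^*\|^{2/3})$ solves, where $\|\theta^*\|=O(\sqrt\kappa)$, and prove their exponent optimal for ball oracles. Liu et al. (2023) use the bounded Hessian trace to solve ridge regression with $\widetilde O(\kappa^{1/3})$ gradients. For general smooth loss, balancing the trade-off of Jin et al. (2025) gives $\widetilde O(\kappa^{1/3})$ full gradients and sample reads, each costing $O(1)$ solves.

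**Proximal interior-point methods.** Our algorithm combines a barrier homotopy with the proximal method of multipliers (Rockafellar, 1976). This combination is known from Friedlander and Orban (2012) and Pougkakiotis and Gondzio (2021). The latter prove an iteration bound polynomial in the problem size. We also use the entropic barrier of Bubeck and Eldan (2015) and an error identity familiar from Solodov and Svaiter (1999). Our contribution is the choice of proximal parameters and step length, together with an analysis independent of the problem size.

**Oracle lower bounds.** Lower bounds for matrix–vector products (Braverman et al., 2020; Dereziński et al., 2026) concern linear systems, whereas our oracle solves a linear system in one call. We use a resisting oracle in the sense of Nemirovski and Yudin (1983). It relies on the row reweighting lemma of Cohen et al. (2015) and borrows coordinate freezing from discrepancy theory (Lovett and Meka, 2015).

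## 3. Proximal Barrier Reweighting

We first describe the method and analyze it for smooth loss. We then change its parameters to handle Lipschitz loss. Cost is measured by the following oracle.

**Definition 1 (Weighted ridge solve).** A solve takes $w\in[0,\infty)^n$, $b\in\mathbb R^n$, $\lambda>0$ and $c\in\mathbb R^d$. It returns

$$
\theta=\arg\min_{\theta'}\ \operatorname{avg}\Big[\frac{w_i}2(x_i^\top\theta')^2-b_i\,x_i^\top\theta'\Big]+\frac\lambda2\|\theta'\|^2-c^\top\theta'
$$

and the predictions $X\theta$. An algorithm knows $n,d,\mu$ and the losses, and learns about $X$ only through solves. All other computation is free.

The subproblem of Zhou and Yuan is the case $w_i=L$, $\lambda=\mu$. Taking $w=0$ gives products with $X$ and $X^\top$, so gradients and individual samples are available too.

### 3.1. The method for smooth loss

#### 3.1.1. Algorithm

Let $f$ be a proper closed convex function on $\mathbb R$ with bounded domain. Given $z\in\mathbb R$ and $\tau>0$, let $U$ have density proportional to $g\mapsto\exp((zg-f(g))/\tau)$. Define

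$$
u=\psi_\tau(z):=\mathbb E U,\qquad S:=\sqrt{\operatorname{Var}U},\qquad h:=\psi_\tau'(z)=\frac{S^2}{\tau},\qquad \xi:=-\tau\,\partial_\tau\psi_\tau(z). \tag{2}
$$

If the domain is a single point, we take $U$ to be constant. The map $\psi_\tau$ is a smoothed derivative of the conjugate $f^*$.

Each sample has its own function $f_i$, derived from its loss, and its own scalar $z_i$. These define $u_i,S_i,h_i,\xi_i$ through (2). We put

$$
v=X\theta,\qquad r=\mu\theta+\operatorname{avg}[u_ix_i].
$$

Algorithm 1 lowers $\tau$ while keeping the residual $r$ small. Its parameter $K$ sets the strength of the proximal terms.

> **Algorithm 1: Proximal Barrier Reweighting**
>
> **Input:** functions $f_i$, initial $z$ and $\tau$, and rules for $K$, $\gamma_i>0$ and $p_i$. Start at $\theta=0$.
>
> While $7\tau>\epsilon$, run a *stage*. Set $\bar\tau=\tau$, choose $K$, and put $\varsigma=1/(200K)$. Repeat S1–S3 until $\tau\le\bar\tau/2$.
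>
> **(S1)** Compute $\gamma_i,p_i$ from the current state. Use one solve to find $\delta$ and $X\delta$, where
> $$r+\mu(1+K)\delta+\operatorname{avg}\Big[\frac{h_i(x_i^\top\delta+p_i)+\varsigma\xi_i}{1+\gamma_ih_i}\,x_i\Big]=0. \tag{3}$$
>
> **(S2)** For $\alpha\in[0,1]$, put $\theta'=\theta+\alpha\delta$ and $\tau'=\tau/(1+\alpha\varsigma)$. Define $z_i'$ and $u_i'=\psi_{i,\tau'}(z_i')$ by
> $$\Delta z_i+\gamma_i\Delta u_i=\Delta v_i+\alpha p_i, \tag{4}$$
> where $\Delta$ means new value minus old value. Let
> $$D_i=\Delta u_i\Delta z_i+10\alpha^2\varsigma^2\tau,\qquad D(\alpha)=\operatorname{avg}D_i.$$
>
> **(S3)** Take $\alpha=1$ if $D(1)\le\tau/K^2$. Otherwise take the least $\alpha$ with $D(\alpha)=\tau/K^2$. Move to $(\theta',z',\tau')$.
>
> **Output:** $\theta$.

Equation (3) is a solve with weights $h_i/(1+\gamma_ih_i)$. The left side of (4) has derivative at least one in $z_i'$, so (4) has a unique solution, continuous in $\alpha$. Since $D(0)=0$, step S3 is well defined and gives $\alpha>0$. Steps S2 and S3 need no further access to $X$.

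#### 3.1.2. Convergence and complexity analysis

For $L$-smooth losses, compute $R=\|\nabla F(0)\|/\mu$ with one solve and put $G_0=2LR$. Define

$$
f_i(g)=\ell_i^*(g)-\frac{g^2}{2L}\quad\text{if } |g-\ell_i'(0)|\le G_0,\qquad f_i(g)=+\infty\quad\text{otherwise}.
$$

This function is convex because $\ell_i^*$ is $1/L$-strongly convex. Start from $z_i=-\ell_i'(0)/L$ and $\tau=2G_0^2/\mu$, and use

$$
K=2\kappa^{1/4},\qquad \gamma_i=\frac{1+K}{L},\qquad p_i=v_i-z_i-\frac{u_i}L. \tag{5}
$$

**Theorem 1 (Smooth loss).** *Suppose each $\ell_i$ is convex and $L$-smooth, $\kappa=L/\mu\ge1$, and $0<\epsilon\le\Delta_0$. Algorithm 1 with (5) returns $\theta$ satisfying $F(\theta)-F^*\le\epsilon$ after*

$$
O\big(\kappa^{1/4}\log(2\kappa\Delta_0/\epsilon)\big)
$$

*solves.*

The proof is in Appendix B.1. Informally, the exponent comes from two savings that share the same $O(K)$ iterations. The primal and dual proximal terms reduce the condition number from $\kappa$ to $\kappa/K^2$. The barrier keeps the quadratic model accurate on all but an $O(1/K^2)$ fraction of the samples. Because the features are bounded, these exceptional samples contribute only $\kappa/K^4$ to the condition number.

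### 3.2. The method for Lipschitz loss

Dividing $F$ by $G$, and rescaling $\mu$ and $\epsilon$ accordingly, we may assume $G=1$. We take $f_i=\ell_i^*$, whose domain lies in $[-1,1]$, and start from $z=0$ and $\tau=1/\mu$.

The dual proximal term now adapts to each sample. With $A=800$, put

$$
K=A(\mu\bar\tau)^{-1/5},\qquad M_i=\frac A\tau\Big(S_i+\frac AK\Big),\qquad \omega_u(o)=2|o|-uo.
$$

Split $v_i-z_i=\pi_i+o_i$ so as to minimize $\frac{M_i}2\pi_i^2+\omega_{u_i}(o_i)$, and use

$$
\gamma_i=\frac K{M_i},\qquad p_i=\pi_i+\frac{o_i}K. \tag{6}
$$

**Theorem 2 (Lipschitz loss).** *Suppose each $\ell_i$ is convex and $G$-Lipschitz, and $0<\epsilon\le G^2/\mu$. Algorithm 1 with (6) returns $\theta$ satisfying $F(\theta)-F^*\le\epsilon$ after $O((G^2/\mu\epsilon)^{1/5})$ solves.*

The proof is in Appendix B.2.

## 4. Lower Bounds

The next theorem shows that neither exponent can be lowered. It places no restriction on the weights or on how queries and outputs are formed from earlier answers.

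**Theorem 3 (Lower bounds).** *Let $T\ge1$, $n\ge2^{18}T^2$ and $d\ge2T+2$. Consider a deterministic algorithm that makes at most $T$ solves and outputs $\hat\theta$.*

*(i) If $\ell_i(v)=\frac L2(1-v)_+^2$ and $T\le2^{-9}\kappa^{1/4}$, there are features with $\|x_i\|\le1$ for which*

$$F(\hat\theta)-F^*\ge2^{-10}L/T.$$

*(ii) If $\ell_i(v)=G(y-v)_+$ with $y=2^{-39}G/(\mu T^4)$, there are features with $\|x_i\|\le1$ for which*

$$F(\hat\theta)-F^*\ge2^{-54}G^2/(\mu T^5).$$

The proof is in Appendix C.1; we have not optimized the constants. In part (i), $\Delta_0\le L/2$, so the bound already applies at relative accuracy of order $\kappa^{-1/4}$. Part (i) also holds, with half the stated error, after adding $\frac\sigma2v^2$ to the loss for any $\sigma\le2^{-17}L/T^2$. Strong convexity of the loss therefore cannot improve the exponent until $L/\sigma$ falls below order $\sqrt\kappa$.

Zhou and Yuan emphasize the regime in which the optimization error equals the statistical error. There our bounds read as follows.

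**Corollary 1.** *Let $\mu=\epsilon=1/\sqrt n$, with $d$ unrestricted. For $1$-smooth convex losses with $\Delta_0\le1$, the optimal deterministic number of solves lies between $\Omega(n^{0.125})$ and $O(n^{0.125}\log n)$. For $1$-Lipschitz convex losses it is $\Theta(n^{0.2})$.*

See Appendix C.2. In particular, no deterministic reduction extends a black-box ridge solver to all smooth convex losses with only polylogarithmically many calls.

## 5. Conclusions

We have determined the data-size-independent cost of reducing regularized linear prediction to quadratic subproblems. It is $\kappa^{1/4}$ for smooth loss, up to one logarithm, and $(G^2/\mu\epsilon)^{1/5}$ for Lipschitz loss, up to a constant. Our lower bounds concern deterministic outer loops with black-box solves. Whether randomization can lower either exponent remains open, as does the exact logarithmic factor for smooth loss.

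---

# Supplementary Material

Appendix A states four lemmas. Appendix B proves the upper bounds and Appendix C the lower bounds. The proofs of the lemmas are in Appendix D.

## A. Auxiliary Lemmas

We use two elementary inequalities. Weak duality gives

$$
F(\theta)-F^*\le\operatorname{avg}\big[\ell_i(v_i)+\ell_i^*(u_i)-u_iv_i\big]+\frac{\|r\|^2}{2\mu}. \tag{7}
$$

If $a'=(1-\alpha)a+\alpha\hat a$ with $\alpha\in[0,1]$, then for every $g$,

$$
\|a'\|^2-\|a\|^2\le\alpha(\|\hat a\|^2-\|a\|^2)=2\langle g,a'-a\rangle+\alpha\|\hat a-g\|^2-\alpha\|a-g\|^2. \tag{8}
$$

**Lemma 1.** *In the setting of (2), let $V(g)=f(g)-zg-\min_{g'}(f(g')-zg')$.*

*(a) We have $V(u)\le2\tau$. Moreover, $|g-u|\le10S(4+V(g)/\tau)$ on the domain of $f$.*

*Next let $0\le\eta\le1/20$, $\tau'=\tau/(1+\eta)$ and $z'\in\mathbb R$. Let $u',S'$ be the values at $(z',\tau')$, and put $D=\Delta u\Delta z+10\eta^2\tau$. Then $D\ge0$, and:*

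*(b) $|\Delta u-h\Delta z-\eta\xi|\le5\sqrt{h/\tau}\,D$.*

*(c) $S'\le(1+4\eta)S+|\Delta u|$.*

*(d) If $s\ge S$, $s>0$ and $t=|\Delta u|/s$, then $\tau\min(t,t^2)\le25D$.*

**Lemma 2.** *Consider one stage of Algorithm 1 with $K\ge2$. Let $\Gamma_i\ge0$ be functions of the state, and put $\mathcal E=\|r\|^2/(2\mu)+\operatorname{avg}\Gamma_i$. Suppose that every iteration satisfies, for all $i$,*

$$
\Gamma_i'\le\Big(1-\frac\alpha{4K}\Big)\Gamma_i+\frac K\alpha\Delta u_i(\Delta v_i-\Delta z_i)+\frac K{4\alpha}D_i, \tag{9}
$$

$$
\frac{h_i}{(1+\gamma_ih_i)^2}\le\frac{\mu K^3}{50}. \tag{10}
$$

*If $\mathcal E\le\tau$ at the start of the stage, then $\mathcal E\le\tau$ throughout, and the stage ends within $204K$ iterations.*

**Lemma 3.** *Let $\mathcal V\perp\mathcal U$ be subspaces of $\mathbb R^N$ whose dimensions sum to at most $N-3$. Let $\bar v\perp\mathcal U$ and $\bar u\perp\mathcal V$, with $\langle\bar v,\bar u\rangle\ge0$. Suppose $f\in\mathbb R^N$ satisfies*

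$$
\operatorname{dist}^2(a\bar v+b\bar u,\ \mathcal V+\mathcal U+\mathbb Rf)\ge4ab\langle\bar v,\bar u\rangle\qquad\text{for all }a,b>0.
$$

*Then $f=v+u$ for some $v,u$ with $v\perp u$, $v\perp\mathcal U+\mathbb R\bar u$ and $u\perp\mathcal V+\mathbb R\bar v$.*

**Lemma 4 (Cohen et al., 2015, Lemma 1).** *For every $B\in\mathbb R^{N\times k}$ and $\beta>0$, there is a diagonal matrix $0\preceq W\preceq I$ with at most $k/\beta$ diagonal entries different from $1$, such that the orthogonal projector onto the range of $WB$ has all diagonal entries at most $\beta$.*

## B. Proofs for the Results in Section 3

### B.1. Proof of Theorem 1

We verify the hypotheses of Lemma 2, check the initial state, and then bound the optimization error. We omit the index $i$ in statements about one sample.

**Step 1. Verify (9) and (10).** Take $\Gamma=\frac L2p^2$ and put $\hat p=K\Delta u/(\alpha L)$. By (4) and (5),

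$$
p'=(1-\alpha)p+\alpha\hat p,\qquad p'-p=\Delta v-\Delta z-\alpha\hat p/K.
$$

Inequality (8) with $g=\hat p$ gives

$$
\Gamma'\le\Gamma+\frac K\alpha\Delta u(\Delta v-\Delta z)-\frac{\alpha L}2\Big(\frac{2\hat p^2}K+(p-\hat p)^2\Big).
$$

The last bracket is at least $p^2/K$ because $K\ge2$. Since $D_i\ge0$, (9) follows. For (10), use $K^4=16\kappa$ to obtain

$$
\frac h{(1+\gamma h)^2}\le\frac1{4\gamma}\le\frac L{4K}=\frac{\mu K^3}{64}.
$$

**Step 2. Count the solves.** Initially $|u_i-\ell_i'(0)|\le G_0$. Hence $|p_i|\le G_0/L$ and $\|r\|\le\mu R+G_0\le\frac32G_0$. It follows that $\mathcal E\le2G_0^2/\mu=\tau$.

By Lemma 2, every stage preserves $\mathcal E\le\tau$ and uses $O(\kappa^{1/4})$ solves. Since $\|\nabla F(0)\|^2\le2(L+\mu)\Delta_0$, the initial $\tau$ is at most $32\kappa^3\Delta_0$. There are therefore $O(\log(2\kappa\Delta_0/\epsilon))$ stages.

**Step 3. Bound the error.** Let $\tilde\ell_i$ be the conjugate of $f_i(g)+g^2/(2L)$, and let $\widetilde F$ be (1) with these losses. By Lemma 1(a),

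$$
\tilde\ell(v)+\tilde\ell^*(u)-uv=V(u)+\sup_g\Big\{(g-u)p-\frac{(g-u)^2}{2L}-V(g)\Big\}\le2\tau+\Gamma.
$$

Thus (7) gives $\widetilde F(\theta)-\min\widetilde F\le3\tau\le\epsilon$ at termination.

For $|v|\le2R$ we have $|\ell_i'(v)-\ell_i'(0)|\le G_0$, so $\tilde\ell_i(v)=\ell_i(v)$. Hence $\widetilde F=F$ on the ball of radius $2R$. As $\|\theta^*\|\le R$, the point $\theta^*$ also minimizes $\widetilde F$.

Finally, $\epsilon\le\Delta_0\le\mu R^2/2$, so strong convexity of $\widetilde F$ gives $\|\theta-\theta^*\|\le R$. Therefore $F(\theta)=\widetilde F(\theta)\le F^*+\epsilon$. ∎

### B.2. Proof of Theorem 2

We again apply Lemma 2. The additional work is to pay for the change in $M_i$. Recall that $G=1$ and $K\ge A$.

For one sample, put $\rho=v-z$ and $s=S+A/K\le2$, so that $M=As/\tau$. Define

$$
\Gamma=\Gamma(\rho,u,M):=\min_\pi\Big\{\frac M2\pi^2+\omega_u(\rho-\pi)\Big\}.
$$

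The function $\omega_u$ is sublinear and satisfies $|o|\le\omega_u(o)\le3|o|$. The minimizer therefore obeys $|\pi|\le\min(|\rho|,3/M)$.

**Step 1. Bound the new value of $\Gamma$.** Put

$$
\eta=\alpha\varsigma,\qquad t=\frac{|\Delta u|}s,\qquad \hat\pi=\frac{K\Delta u}{\alpha M}.
$$

By (4) and (6), $\rho'=\pi^++o^+$, where

$$
\pi^+=(1-\alpha)\pi+\alpha\hat\pi,\qquad o^+=(1-\alpha/K)o.
$$

Lemma 1(c) gives $M'\le(1+6\eta+2t)M$. Let $\tilde\pi$ attain the minimum in $\Gamma(\pi^+,u',M)$, so that $|\tilde\pi|\le\min(|\pi^+|,3/M)$. Using $\tilde\pi$ as a candidate in $\Gamma'$, together with subadditivity of $\omega_{u'}$, we get

$$
\Gamma'\le\frac M2(\pi^+)^2+\omega_{u'}(o^+)+(3\eta+t)M\tilde\pi^2.
$$

By (8), the first term satisfies

$$
\frac M2(\pi^+)^2\le\frac M2\pi^2+\frac K\alpha\Delta u(\pi^+-\pi)-\frac{\alpha M}2(\hat\pi-\pi)^2.
$$

The second satisfies

$$
\omega_{u'}(o^+)=\omega_u(o)-o\Delta u-\frac\alpha K\omega_{u'}(o)\le\Big(1-\frac\alpha{3K}\Big)\omega_u(o)+\frac K\alpha\Delta u(o^+-o).
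$$

Since $\rho'-\rho=\Delta v-\Delta z$, inequality (9) will follow from

$$
\mathcal R:=\frac{\alpha M}{8K}\pi^2+(3\eta+t)M\tilde\pi^2-\frac{\alpha M}2(\hat\pi-\pi)^2\le\frac K{4\alpha}D_i. \tag{11}
$$

**Step 2. Prove (11).** Suppose first that $|\hat\pi|\le|\pi|/2$. Then $|\tilde\pi|\le|\pi|$ and $|\Delta u|\le3\alpha/(2K)$. Hence $t\le3\alpha/(2A)$, and

$$
\mathcal R\le\alpha M\pi^2\Big(\frac1{8K}+\frac3{200K}+\frac3{2A}-\frac18\Big)\le0.
$$

Otherwise, both $|\pi|$ and $|\tilde\pi|$ are at most $\bar\pi:=\min(2|\hat\pi|,3/M)$. We have $|\hat\pi|=K\tau t/(\alpha A)$ and $3/M\le3K\tau/A^2$. Consequently

$$
\bar\pi\le\frac{2K\tau}{\alpha A}\min(t,1),\qquad M\bar\pi\le3,\qquad \frac\alpha KM\bar\pi\le2|\Delta u|\le4t.
$$

Lemma 1(d) now gives

$$
\mathcal R\le\Big(\frac\alpha{4K}+t\Big)M\bar\pi^2\le4t\bar\pi\le\frac{8K\tau}{\alpha A}\min(t,t^2)\le\frac{200K}{\alpha A}D_i=\frac K{4\alpha}D_i.
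$$

**Step 3. Verify (10) and count the solves.** We have $\gamma h=KS^2/(As)$. Treating $S\le A/K$ and $S>A/K$ separately gives

$$
\frac{\sqrt h}{1+\gamma h}\le\frac{2A}{K\sqrt\tau}.
$$

At the start of each iteration $\tau>\bar\tau/2$. Thus $K^5\ge A^5/(2\mu\tau)\ge200A^2/(\mu\tau)$, which proves (10).

Initially $\Gamma_i=0$ and $\|r\|\le1$, so $\mathcal E\le\tau$. Between stages $K$ increases, so $M_i$ decreases and $\Gamma_i$ cannot increase. Lemma 2 therefore applies to every stage. The values $\bar\tau$ exceed $\epsilon/7$ and fall by a factor of at least two per stage. The stage costs sum geometrically to $O((\mu\epsilon)^{-1/5})$.

**Step 4. Bound the error.** Let $g$ lie in the domain of $\ell^*$. Since $\omega_u(o)\ge(g-u)o$ and $|g-u|\le2$, Lemma 1(a) gives

$$
(g-u)\rho\le\Gamma+\frac{(g-u)^2}{2M}\le\Gamma+\frac{|g-u|}M\le\Gamma+4\tau+V(g).
$$

Hence

$$
\ell(v)+\ell^*(u)-uv=V(u)+\sup_g\{(g-u)\rho-V(g)\}\le\Gamma+6\tau.
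$$

By (7), the final error is at most $7\tau\le\epsilon$. ∎

## C. Proofs for the Results in Section 4

### C.1. Proof of Theorem 3

We answer the queries while maintaining two positive vectors. The vector $\bar v$ will become the predictions of a model with zero loss. The vector $\bar u$ will be orthogonal to the algorithm's predictions, which forces their loss to be large. Each query is absorbed by adding one large entry to each vector.

Put

$$
N=2^{18}T^2,\qquad H=8\sqrt N=2^{12}T,\qquad \beta=2^{-13}/T.
$$

Steps 1–4 treat $n=N$ and $d=2T+2$. Step 5 handles general sizes and evaluates the losses.

**Step 1. Set up the invariants.** We maintain a subspace $\Theta\subseteq\mathbb R^d$, a linear isometry $J:\Theta\to\mathbb R^N$ with range $\mathcal V$, and a subspace $\mathcal U\perp\mathcal V$. Call $X$ *consistent* if

$$
X^\top X=I,\qquad X|_\Theta=J,\qquad X^\top\mathcal U=\{0\}.
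$$

The rows of a consistent matrix have norm at most one. Every answer we give will be correct for all consistent matrices.

After $t$ queries we will have $\dim\mathcal V\le2t$ and $\dim\mathcal U\le t$. We also maintain

$$
\bar v=2\cdot\mathbf 1+H\mathbf 1_{I_1}-q_1\perp\mathcal U,\qquad \bar u=2\cdot\mathbf 1+H\mathbf 1_{I_2}-q_2\perp\mathcal V,
$$

where $I_1,I_2$ are disjoint sets of size $t$, and

$$
\|q_k\|_\infty\le1,\qquad\|q_k\|^2\le2^{12}Tt\qquad(k=1,2). \tag{12}
$$

Initially the subspaces and the $q_k$ are zero, and the sets are empty. For $t\le T$, these conditions imply

$$
\bar v,\bar u\ge\mathbf 1,\qquad \langle\bar v,\bar u\rangle\le9N+6HT\le\frac{H^2}4,\qquad \|\bar v\|^2,\|\bar u\|^2\le74TN,\qquad \|\bar u\|_\infty\le2^{13}T. \tag{13}
$$

Consider a new query $(w,b,\lambda,c)$. If $c\notin\Theta$, enlarge $\Theta$ to contain it. Extend $J$ by sending the new unit direction to a unit vector orthogonal to $\mathcal V+\mathcal U+\mathbb R\bar u$. Now put

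$$
\Sigma=\operatorname{diag}(w)/N+\lambda I,\qquad f=b/N+Jc.
$$

For consistent $X$, the correct answer is the unique $\theta$ satisfying

$$
X^\top(f-\Sigma X\theta)=0. \tag{14}
$$

**Step 2. Construct corrections that preserve orthogonality.** Call an index *frozen* for $q_1$ if the corresponding entry exceeds $1/2$ in absolute value. By (12), at most $N/16$ indices are frozen.

Let the columns of $B$ be a basis of $\mathcal U$. Apply Lemma 4 to $B$ with its frozen rows set to zero, and then set the frozen diagonal entries of $W$ to zero. At most $N/16+2T/\beta=N/8$ indices have $W_{ii}\ne1$.

Let $P$ be the projector onto the range of $WB$, and put $C_1=WP$. This matrix has rank at most $T$, has norm at most one, and vanishes on the frozen rows. If $W_{ii}=1$, then $B^\top C_1e_i=(WB)^\top e_i=B^\top e_i$. Therefore

$$
e_i-C_1e_i\perp\mathcal U,\qquad\|C_1e_i\|^2\le\beta,\qquad\|C_1e_i\|_\infty\le\beta. \tag{15}
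$$

The last inequality uses $|P_{ji}|\le\sqrt{P_{jj}P_{ii}}$. Construct $C_2$, of rank at most $2T$, in the same way from $q_2$ and $\mathcal V$.

**Step 3. Choose two indices.** Define

$$
\mathcal M=\Sigma^{1/2}(\mathcal V+\mathbb R\bar v+\operatorname{range}C_1)+\Sigma^{-1/2}(\mathcal U+\mathbb R\bar u+\mathbb Rf+\operatorname{range}C_2).
$$

Its dimension is at most $9T$. Hence at most $36T$ indices satisfy $\|P_{\mathcal M}e_i\|^2>1/4$, where $P_{\mathcal M}$ is the projector onto $\mathcal M$.

Discard these indices, the indices in $I_1\cup I_2$, and those with $W_{ii}\ne1$ in either construction. This removes at most $38T+N/4\le N/2$ indices. Sort the remaining ones by $\Sigma_{ii}$, and form two disjoint groups from the largest $N/4$ and the smallest $N/4$.

Since $\|C_k^\top q_k\|\le\|q_k\|$, there are $i$ in the first group and $j$ in the second with

$$
|\langle q_1,C_1e_i\rangle|\le\frac{2\|q_1\|}{\sqrt N},\qquad|\langle q_2,C_2e_j\rangle|\le\frac{2\|q_2\|}{\sqrt N}.
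$$

Add $i$ to $I_1$ and $HC_1e_i$ to $q_1$. Add $j$ to $I_2$ and $HC_2e_j$ to $q_2$. Call the resulting vectors $\bar v'$ and $\bar u'$.

By (15), the orthogonality conditions still hold. Frozen entries of $q_k$ do not change, and the others change by at most $H\beta=1/2$. Moreover, $\|q_k\|^2$ grows by at most $32\|q_k\|+H^2\beta\le2^{12}T$. Thus (12) and (13) hold for the new vectors.

**Step 4. Answer the query.** For $a_1,a_2>0$, we have, modulo $\mathcal M$,

$$
a_1\Sigma^{1/2}\bar v'+a_2\Sigma^{-1/2}\bar u'\equiv H\big(a_1\Sigma_{ii}^{1/2}e_i+a_2\Sigma_{jj}^{-1/2}e_j\big).
$$

By Cauchy–Schwarz, $P_{\mathcal M}$ retains at most half the squared norm of a vector supported on $\{i,j\}$. Since $\Sigma_{ii}\ge\Sigma_{jj}$, the squared distance of the displayed vector from $\mathcal M$ is at least

$$
\frac{H^2}2\Big(a_1^2\Sigma_{ii}+\frac{a_2^2}{\Sigma_{jj}}\Big)\ge H^2a_1a_2\ge4a_1a_2\langle\bar v',\bar u'\rangle.
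$$

We may therefore apply Lemma 3 to the subspaces $\Sigma^{1/2}\mathcal V$ and $\Sigma^{-1/2}\mathcal U$, with the vectors $\Sigma^{1/2}\bar v'$, $\Sigma^{-1/2}\bar u'$ and $\Sigma^{-1/2}f$. Undoing the scaling gives

$$
f=\Sigma v+u,\qquad v\perp u,\qquad v\perp\mathcal U+\mathbb R\bar u',\qquad u\perp\mathcal V+\mathbb R\bar v'.
$$

Add $u$ to $\mathcal U$, and extend $J$ so that its range becomes $\mathcal V+\mathbb Rv$. Answer with $\theta=J^{-1}v$ and predictions $v$. Equation (14) holds for every matrix that is now consistent, and all invariants are preserved.

When the algorithm outputs $\hat\theta$, add it to $\Theta$ as we added $c$ in Step 1. At this point $\dim\Theta\le2T+1$. We can thus extend $J$ to an isometry $X:\mathbb R^d\to\mathcal U^\perp$ whose range contains $\bar v$. This fixed matrix produces all the answers we gave. With $\hat v=X\hat\theta$ and $\bar\theta=X^\top\bar v$, it satisfies

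$$
\langle\bar u,\hat v\rangle=0,\qquad X\bar\theta\ge\mathbf 1,\qquad\|\bar\theta\|^2\le74TN\le2^{25}T^3. \tag{16}
$$

**Step 5. Evaluate the error.** For larger $n$ and $d$, repeat each row $\lfloor n/N\rfloor$ times and pad with zero rows and columns. A solve on the padded data can be simulated by one solve on $X$, so the construction applies. The repeated rows make up at least half of the samples. Zero rows add only a constant to $F$, and extra coordinates of $\hat\theta$ only increase its penalty.

For every $y>0$, (13) and (16) give

$$
\sum_{i=1}^N\bar u_i(y-\hat v_i)_+\ge\langle\bar u,\,y\mathbf 1-\hat v\rangle\ge yN. \tag{17}
$$

For part (i), take $y=1$. Cauchy–Schwarz gives $\frac1N\sum_i(1-\hat v_i)_+^2\ge1/(74T)$. Comparing with $\bar\theta$, we obtain

$$
F(\hat\theta)-F^*\ge\frac L{296T}-2^{24}\mu T^3\ge\frac{2^{-10}L}T.
$$

Adding $\frac\sigma2v^2$ to the loss cannot decrease $F(\hat\theta)$, and it increases $F(\bar\theta)$ by at most $37\sigma T$. This proves the remark following the theorem.

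For part (ii), (17) gives $\frac1N\sum_i(y-\hat v_i)_+\ge y/(2^{13}T)$. Comparing with $y\bar\theta$, we obtain

$$
F(\hat\theta)-F^*\ge\frac{Gy}{2^{14}T}-2^{24}\mu y^2T^3=\frac{2^{-54}G^2}{\mu T^5}. \qquad ∎
$$

### C.2. Proof of Corollary 1

The upper bounds are Theorems 1 and 2 with $\kappa=\sqrt n$ and $\chi=n$. For the lower bounds, take $T=\lfloor2^{-9}n^{1/8}\rfloor$ in Theorem 3(i) and $T=\lfloor2^{-11}n^{1/5}\rfloor$ in Theorem 3(ii). For large $n$, the size conditions hold and both errors exceed $1/\sqrt n$. ∎

## D. Proofs of the Auxiliary Lemmas

### D.1. Proof of Lemma 1

All claims are immediate if the domain of $f$ is a point, so assume it is not. We use three published facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A centered log-concave real random variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2015).
- If $\Lambda$ is self-concordant and $\varrho^2=\delta^\top\nabla^2\Lambda(\zeta)\delta<1$, then $(1-\varrho)^2\nabla^2\Lambda(\zeta)\preceq\nabla^2\Lambda(\zeta+\delta)\preceq(1-\varrho)^{-2}\nabla^2\Lambda(\zeta)$ (Nesterov, 2004, Theorem 4.1.6).

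**Step 1. Prove (a).** For $\zeta\in\mathbb R^2$ with $\zeta_2<0$, let

$$
\Lambda(\zeta)=\log\int_{\operatorname{epi}f}e^{\langle\zeta,k\rangle}\,dk.
$$

The first two facts show that $\Lambda$ is self-concordant. At $\zeta=(z,-1)/\tau$, the first marginal of the associated distribution is the law of $U$. Hence

$$
u=\partial_1\Lambda(\zeta),\qquad S^2=\partial_{11}\Lambda(\zeta),\qquad \xi=e_1^\top\nabla^2\Lambda(\zeta)\zeta.
$$

We use a scaling argument as in Lovász and Vempala (2006). Let $k_0$ maximize $\langle\zeta,\cdot\rangle$ on $\operatorname{epi}f$, and put $\mathcal C=\operatorname{epi}f-k_0$. For $t>0$,

$$
2\log t+\Lambda(t\zeta)-t\langle\zeta,k_0\rangle=\log\int_{t\mathcal C}e^{\langle\zeta,k\rangle}\,dk.
$$

The right side is nondecreasing because $0\in\mathcal C$, and it is concave by Prékopa's theorem. Its first two derivatives at $t=1$ give

$$
\langle\zeta,k_0-\nabla\Lambda(\zeta)\rangle\le2,\qquad\zeta^\top\nabla^2\Lambda(\zeta)\zeta\le2. \tag{18}
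$$

Since $\nabla\Lambda(\zeta)\in\operatorname{epi}f$, the first inequality implies $V(u)\le2\tau$.

Let $g_0$ minimize $V$, and put $m=\int e^{-V/\tau}$. By convexity, $V\le\tau$ on an interval of length $|g-g_0|/(1+V(g)/\tau)$. This length is therefore at most $em$. The density of $U$ is at most $1/m$, which forces $S^2\ge m^2/12$. Thus $|g-g_0|\le10S(1+V(g)/\tau)$. Applying this to both $g$ and $u$ proves (a).

**Step 2. Vary $z$ at fixed $\tau$.** Self-concordance gives $|\psi_\tau''|\le2(\psi_\tau')^{3/2}/\sqrt\tau$. It follows that $\tau/S$ is $1$-Lipschitz in $z$, and that $S$ is $1$-Lipschitz in $u$.

For a change at fixed $\tau$, put $a=S|\Delta z|/\tau$ and $b=|\Delta u|/S$. Integrating the resulting bounds on $\psi_\tau'$ gives $b\ge a/(1+a)$, and also $b\le a/(1-a)$ if $a<1$. In all cases $|a-b|\le ab$. Equivalently,

$$
|\Delta u-h\Delta z|\le\frac S\tau\,\Delta u\Delta z\qquad\text{at fixed }\tau. \tag{19}
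$$

**Step 3. Vary $\tau$ at fixed $z$.** Let $u^+,S^+,h^+$ be the values at $(z,\tau')$, and put $Y_0=(u^+-u)/S$. The parameter $\zeta$ moves by $\eta\zeta$, whose local norm $\varrho$ is at most $\sqrt2\eta$ by (18).

The Hessian comparison gives $1-\varrho\le S^+/S\le(1-\varrho)^{-1}$. Integrating it along the segment gives $|Y_0-\eta\xi/S|\le\varrho^2/(1-\varrho)$. Also $|\xi|\le\sqrt2S$ by Cauchy–Schwarz. For $\eta\le1/20$ we conclude that

$$
\Big|\frac{h^+}h-1\Big|\le5\eta,\qquad S^+\le(1+2\eta)S,\qquad\Big|Y_0-\frac{\eta\xi}S\Big|\le3\eta^2,\qquad|Y_0|\le2\eta. \tag{20}
$$

Part (c) follows, because $S'\le S^++|u'-u^+|$ by Step 2.

**Step 4. Combine the two changes.** Put

$$
Z=\frac{S\Delta z}\tau,\qquad Y_1=\frac{u'-u^+}S,\qquad P=ZY_1\ge0,\qquad Q=\frac D\tau=P+ZY_0+10\eta^2.
$$

Inequality (19) at $\tau'$, together with (20), gives

$$
|Y_1-Z|\le1.2P+5\eta|Z|.
$$

Each of $|Z|$ and $|Y_1|$ is at most $\sqrt P+|Y_1-Z|$. Hence $|Z|\le\frac43(\sqrt P+1.2P)$. Using $\frac43\eta\sqrt P\le P/6+\frac83\eta^2$, we get

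$$
\eta|Z|\le P/4+3\eta^2.
$$

It follows that $Q\ge P-2\eta|Z|+10\eta^2\ge P/2+4\eta^2\ge0$. Furthermore,

$$
|Y_1-Z|+|Y_0-\eta\xi/S|\le2.45P+18\eta^2\le5Q.
$$

Multiplying by $S$ proves (b). Finally,

$$
t\le|Y_0|+|Y_1|\le2\eta+\sqrt P+5Q\le2.5\sqrt Q+5Q.
$$

So either $t\le5\sqrt Q$ or $t\le10Q$, which proves (d). ∎

### D.2. Proof of Lemma 2

We bound the error of the linear model, absorb it into the decrease of $\mathcal E$, and count the iterations.

**Step 1. Bound the linearization error.** Equations (3) and (4) give

$$
r'=(1-\alpha)r-\alpha K\mu\delta+e,\qquad e=\operatorname{avg}\Big[\frac{\Delta u_i-h_i\Delta z_i-\alpha\varsigma\xi_i}{1+\gamma_ih_i}\,x_i\Big].
$$

By Lemma 1(b), condition (10) and $\|x_i\|\le1$, we have $\|e\|\le5D\sqrt{\mu K^3/(50\tau)}$. Step S3 ensures $D\le\tau/K^2$, so

$$
\frac{\|e\|^2}{2\mu}\le\frac{K^3D^2}{4\tau}\le\frac{KD}4. \tag{21}
$$

**Step 2. Bound the new value of $\mathcal E$.** Put $g=-K\mu\delta$. Since $r'-r=\alpha\mu\delta+\operatorname{avg}[\Delta u_ix_i]$,

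$$
\langle g,r'-r\rangle=-\frac\alpha K\|g\|^2-\frac{K\mu}\alpha\operatorname{avg}[\Delta u_i\Delta v_i].
$$

Apply (8) with $a=r$ and $\hat a=g+e/\alpha$, and use $2\|g\|^2/K+\|r-g\|^2\ge\|r\|^2/K$. This gives

$$
\frac{\|r'\|^2}{2\mu}\le\Big(1-\frac\alpha K\Big)\frac{\|r\|^2}{2\mu}-\frac K\alpha\operatorname{avg}[\Delta u_i\Delta v_i]+\frac{\|e\|^2}{2\alpha\mu}.
$$

Add the average of (9). The terms $\Delta u_i\Delta v_i$ cancel. By (21) and the definition of $D$,

$$
\frac{\mathcal E'}{\tau'}\le\Big(1+\frac\alpha{200K}\Big)\Big[\Big(1-\frac\alpha{4K}\Big)\frac{\mathcal E}\tau+\frac\alpha{4000K}-\frac{KD}{2\alpha\tau}\Big]. \tag{22}
$$

**Step 3. Count the iterations.** Inequality (22) preserves $\mathcal E/\tau\le1$. It also implies

$$
\frac{\mathcal E'}{\tau'}\le\frac{\mathcal E}\tau+\frac1{2000K}-\frac{KD}{2\tau}.
$$

At most $\lceil200K\rceil$ iterations have $\alpha=1$, because that many halve $\tau$. Every other iteration has $D=\tau/K^2$ and lowers $\mathcal E/\tau$ by at least $0.49/K$. The ratio is nonnegative, starts at most at $1$, and gains at most $0.11$ in total from the full steps. There are therefore at most $3K$ other iterations, and at most $204K$ in all. ∎

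### D.3. Proof of Lemma 3

Let $\mathcal Z=(\mathcal V+\mathcal U)^\perp$, and let $f_0,v_0,u_0$ be the projections of $f,\bar v,\bar u$ onto $\mathcal Z$. Then $\langle v_0,u_0\rangle=\langle\bar v,\bar u\rangle$. It suffSince $\langle\bar v,\bar u\rangle\ge0$, the hypothesis holds for all real $a,b$. We first find $y\in\mathcal Z$ with

$$
\|y\|=\|f_0\|,\qquad\langle y,v_0\rangle=\langle f_0,v_0\rangle,\qquad\langle y,u_0\rangle=-\langle f_0,u_0\rangle.
$$

If $f_0=0$, take $y=0$. Otherwise, the hypothesis and Pythagoras' theorem give

$$
\frac{\langle f_0,av_0+bu_0\rangle^2}{\|f_0\|^2}\le\|av_0+bu_0\|^2-4ab\langle v_0,u_0\rangle=\|av_0-bu_0\|^2.
$$

Thus $av_0-bu_0\mapsto\langle f_0,av_0+bu_0\rangle$ is a well-defined linear functional on $\operatorname{span}(v_0,u_0)$, of norm at most $\|f_0\|$. Represent it by a vector in this span. Since $\dim\mathcal Z\ge3$, we can add a vector of $\mathcal Z$ orthogonal to the span to make the norm exactly $\|f_0\|$. This gives $y$.

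The vectors

$$
v=P_{\mathcal V}f+\frac{f_0+y}2,\qquad u=P_{\mathcal U}f+\frac{f_0-y}2
$$

sum to $f$ and satisfy all the stated orthogonality conditions. ∎
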